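\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic,mdframed}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}

\title{A Short Analysis of GD with Hard and Conjugate Pseudo-labels\\ for Test-Time Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can adapt to unlabeled data from a new domain by running gradient descent (GD) on labels that it produces itself. \citet{WW23} prove that the choice of these pseudo-labels matters under a Gaussian model with square loss: conjugate labels give an $\epsilon$-optimal predictor exponentially fast, whereas hard labels fail on noiseless data. We give a simpler proof, a few lines for each half. With conjugate labels, GD is the power method for a matrix with two eigenvalues. With hard labels, GD lowers the margin whenever it exceeds $1$, while alignment with the class mean requires the margin to tend to infinity. The first argument recovers the exact rate from second moments alone. The second covers all step sizes at once, gives a sharp constant, and does not assume that the iterates converge. We also derive their logarithmic rate for logistic and exponential losses from one telescoping inequality.
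\end{abstract}

\section{Introduction}

In test-time adaptation, a model trained on a source domain has to be adjusted to a new domain from unlabeled samples alone \citep{Tent,GSRK22}. A standard method is self-training, shown in Algorithm~\ref{alg:1}: the model labels each incoming sample and then takes a gradient step on the resulting loss. The traditional pseudo-label is the hard label, i.e., the predicted class. \citet{GSRK22} introduce conjugate labels and find that they work better on a range of benchmarks.

The main theorem of \citet{WW23}, stated as their Propositions~1 and~2, separates the two kinds of labels for a linear classifier under square loss. GD with hard labels does not align with the class mean in the noiseless Gaussian model. Population GD with conjugate labels aligns with it at an exponential rate, at every noise level. To our knowledge, theirs is the only proof of this separation in the literature. For hard labels, it splits on the step size, sums a geometric series for small steps, and goes through bounded, sign-changing, and oscillating behavior for large steps. For conjugate labels, it applies Stein's identity to a general even loss, derives a nonlinear recursion involving Gaussian averages of two derivatives of the loss, and then specializes.

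We prove the theorem without any of these steps. For hard labels, one drift inequality settles every step size, and the recursion is never solved (Proposition~\ref{prop:hard}). For conjugate labels, the update is linear, so the rate is a quotient of two eigenvalues (Proposition~\ref{prop:conj}). We then treat their remaining convergence result, the logarithmic rate, where $e^z\ge 1+z$ replaces a two-case auxiliary lemma and its burn-in time (Proposition~\ref{prop:log}). The three propositions are numbered as in their paper, and each implies its counterpart there. No proof relies on a cited result.

\begin{algorithm}[t]
\caption{Self-training of a linear classifier at test time}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} source model $w_1\in\R^d$, step size $\eta>0$, self-training loss $\psi$ with $g:=-\psi'$.
\FOR{$t=1,2,\dots$}
\STATE Draw an unlabeled $x_t$ from the new domain.
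\STATE Set $w_{t+1}=w_t+\eta\, g(w_t^\top x_t)\,x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}

A linear model $w$ gives a sample $x$ the score $u=w^\top x$. Substituting a pseudo-label for the true label $y\in\{-1,1\}$ in a loss produces a self-training loss $\psi(u)$.

\medskip\noindent
\textbf{Hard labels:} The pseudo-label is $\sign(u)$. The resulting losses are not differentiable at the origin, where we use the convention $\sign(0)=g(0)=0$.

\medskip\noindent
\textbf{Conjugate labels \citep{GSRK22}:} Write the loss as $f(u)-y\,h(u)$, dropping terms that do not depend on $u$. The pseudo-label is $f'(u)/h'(u)$. Square, logistic, and exponential loss correspond to $(f,h)=(u^2/2,\,u)$, $(\log\cosh u,\,u)$, and $(\cosh u,\,\sinh u)$.

\medskip
Table~\ref{tab:1} lists the six losses studied by \citet{WW23}. In each case $\psi$ is even and $g$ is odd.

\begin{table}[h]
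\centering
\caption{Self-training losses and their negative derivatives.}\label{tab:1}
\smallskip
\begin{tabular}{lll}
\toprule
Label + loss & $\psi(u)$ & $g(u)=-\psi'(u)$\\
\midrule
hard + square & $\frac12(\sign u-u)^2$ & $\sign u-u$\\
conj + square & $-\frac12u^2$ & $u$\\
hard + logistic & $\log\cosh u-|u|$ & $\sign u-\tanh u$\\
conj + logistic & $\log\cosh u-u\tanh u$ & $u\sech^2u$\\
hard + exp & $e^{-|u|}$ & $e^{-|u|}\sign u$\\
conj + exp & $\sech u$ & $\tanh u\,\sech u$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting: Gaussian model}

We work in the framework of \citet{WW23}. A sample is $x=y\mu+\sigma\xi$, where $\mu\in\R^d\setminus\{0\}$, $\sigma\ge0$, the label $y$ is uniform on $\{-1,1\}$, and $\xi\sim\mathcal N(0,I_d)$ is independent of $y$. Thus
\begin{equation}\label{eq:moment}
\Sigma:=\E[xx^\top]=\mu\mu^\top+\sigma^2I_d .
\end{equation}
The \emph{population dynamic} averages the step of Algorithm~\ref{alg:1} over the sample: $w_{t+1}=w_t+\eta\,\E[g(w_t^\top x)\,x]$. For $\sigma>0$, the linear classifiers of least error are the positive multiples of $\mu$, which motivates the following definition.

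\begin{mdframed}
A vector $w$ at angle $\theta$ to $\mu$ is an \textbf{$\epsilon$-optimal predictor} if $\langle w,\mu\rangle>0$ and $\cos^2\theta\ge1-\epsilon$.
\end{mdframed}

Let $P$ be the orthogonal projection onto $\mu^\perp$, let $\theta_t$ be the angle between $w_t$ and $\mu$, and put
\[
a_t:=\langle w_t,\mu\rangle,\qquad b_t:=\|Pw_t\|,\qquad r_t:=a_t/b_t,\qquad c:=\eta\|\mu\|^2 .
\]
We call $a_t$ the margin. The components of $w_t$ along and across $\mu$ are $a_t/\|\mu\|$ and $b_t$, so
\begin{equation}\label{eq:angle}
\cot\theta_t=\frac{r_t}{\|\mu\|},\qquad \cos\theta_t=\frac{a_t}{\sqrt{a_t^2+\|\mu\|^2b_t^2}} .
\end{equation}
Throughout, $a_1>0$ and $b_1>0$: the source model is better than guessing but is not already optimal. The first assumption is explicit in \citet{WW23}. The second is implicit there, since without it $r_1$ is undefined and hard labels need not fail.

In the noiseless case $\sigma=0$ we have $x_t=\pm\mu$. As $g$ is odd, the sampled step and the population step both equal $\eta\,g(a_t)\mu$. Therefore
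\begin{equation}\label{eq:noiseless}
a_{t+1}=a_t+c\,g(a_t),\qquad b_t=b_1\qquad(\sigma=0).
\end{equation}

\noindent
\textbf{Related works:}
The quantities $a_t,b_t,r_t$ and the recursion \eqref{eq:noiseless} come from \citet{WW23}. Within their large-step case they also note that a margin above $1$ decreases. Our point is that this fact, made quantitative, is the whole proof for every step size. The power method is classical \citep{GV13}, as is the link between the update $w\mapsto w+\eta(w^\top x)x$ and principal components \citep{Oja82}. The closest use of this idea in self-training that we know of is by \citet{OG20}. They track the cotangent of the angle to $\mu$, and they show that least-squares self-training with hard labels acts like power iteration under ridge regularization or early stopping. \citet{Tak22} uses the replica method to predict the evolution of this angle for regularized retraining with soft labels. Guarantees for hard labels under other losses and algorithms are given by \citet{CWKM20} and \citet{FZCG22}. Finally, our proof of the logarithmic rate is the discrete form of solving $\dot a=ce^{-La}$, a standard calculation for exponentially tailed losses; see, e.g., \citet{SHNGS18}.

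\section{(The negative result) GD + hard + square}

By \eqref{eq:angle} and \eqref{eq:noiseless}, alignment on noiseless data requires $a_t\to+\infty$. Hard labels push the margin back toward $1$.

\begin{proposition}\label{prop:hard}
Let $\sigma=0$ and $\bar\epsilon:=1-(1+\|\mu\|^2b_1^2)^{-1/2}>0$. For every step size $\eta>0$, GD with hard labels under square loss satisfies
\[
\liminf_{t\to\infty}\,\cos\theta_t\le1-\bar\epsilon .
\]
\end{proposition}

\begin{proof}
Fix $\delta>0$. If $a_t\ge1+\delta$, then \eqref{eq:noiseless} gives $a_{t+1}=a_t+c(1-a_t)\le a_t-c\delta$. Hence $a_t\ge1+\delta$ cannot hold for all large $t$, and so $\liminf a_t\le1$. Since $b_t=b_1$, \eqref{eq:angle} expresses $\cos\theta_t$ as a fixed continuous increasing function of $a_t$, whose value at $1$ is $1-\bar\epsilon$.
\end{proof}

If the iterates converge, their limit is nonzero because $b_t=b_1$, and we get $\lim\cos\theta_t\le1-\bar\epsilon$. This is the statement of \citet{WW23}. Whether or not they converge, for each $0<\epsilon\le\bar\epsilon$ infinitely many iterates fail to be $\epsilon$-optimal, because $\sqrt{1-\epsilon}>1-\bar\epsilon$.

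The proposition is sharp in two ways. Equality holds when $a_1=1$, which is a fixed point. Also, $\liminf$ cannot be replaced by $\limsup$: for $c=3$ and $a_1=4$ we have $a_t=(-1)^{t-1}(3+2^{t-1})$, so $\cos\theta_t\to1$ along odd $t$.

\section{Convergence of GD with pseudo-labels}

\subsection{(Exponential rate) GD + conj + square}

Here $g(u)=u$, so GD is the unnormalized power method for $I_d+\eta\Sigma$.

\begin{proposition}\label{prop:conj}
Let $\sigma\ge0$, $\eta>0$, and $\rho:=1+\frac{\eta\|\mu\|^2}{1+\eta\sigma^2}$. The population dynamic of GD with conjugate labels under square loss satisfies $r_{t+1}=r_1\rho^{\,t}$. For every $\epsilon>0$, the iterate $w_{t+1}$ is $\epsilon$-optimal whenever
\[
t\ge\frac{\log\big(\|\mu\|^2/(\epsilon r_1^2)\big)}{2\log\rho}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:moment}, $w_{t+1}=(I_d+\eta\Sigma)w_t=(1+\eta\sigma^2)w_t+\eta a_t\mu$. Each step therefore multiplies $a_t$ by $1+\eta\sigma^2+\eta\|\mu\|^2$ and $b_t$ by $1+\eta\sigma^2$. So $a_t$ stays positive and $r_{t+1}=r_1\rho^{\,t}$. For $t$ as stated, \eqref{eq:angle} gives
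\[
1-\cos^2\theta_{t+1}\le\tan^2\theta_{t+1}=\frac{\|\mu\|^2}{r_1^2\rho^{2t}}\le\epsilon. \qedhere
\]
\end{proof}

This completes the proof of the separation, with the same rate and iteration count as in \citet{WW23}. The distribution entered Proposition~\ref{prop:conj} only through \eqref{eq:moment}, so the result holds for any data with that second moment, Gaussian or not.

\subsection{(Logarithmic rate) Logistic and exponential losses}

\citet{WW23} handle the other four losses of Table~\ref{tab:1} through a tail condition with parameters $L>0$ and $a_{\min}$:
\begin{equation}
\psi\text{ is even},\quad\text{and}\quad e^{La}g(a)\ge1\ \text{ for all }a>a_{\min}. \tag{$\clubsuit$}
\end{equation}
The next lemma records their parameter values, which we verify in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Condition $(\clubsuit)$ holds with $(L,a_{\min})=(1,0)$ for hard + exp, $(2,0)$ for hard + logistic, $(1,0.75)$ for conj + exp, and $(2,0.5)$ for conj + logistic.
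\end{lemma}

\begin{proposition}\label{prop:log}
Let $\sigma=0$, let $\psi$ satisfy $(\clubsuit)$, and let $a_1>a_{\min}$. For every $\eta>0$ and $t\ge0$, GD satisfies
\[
r_{t+1}\ge\frac1{Lb_1}\log\!\big(e^{La_1}+L\eta\|\mu\|^2\,t\big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:noiseless} and induction, $a_t$ increases and stays above $a_{\min}$. Using $e^z\ge1+z$ and then $(\clubsuit)$,
\[
e^{La_{t+1}}\ge e^{La_t}\big(1+Lc\,g(a_t)\big)\ge e^{La_t}+Lc .
\]
Hence $e^{La_{t+1}}\ge e^{La_1}+Lct$. Take logarithms and divide by $Lb_{t+1}=Lb_1$.
\end{proof}

For any fixed delay $\tau$, it follows that $r_{t-\tau}\ge\frac{1-o(1)}{Lb_1}\log\big(\eta\|\mu\|^2t/b_1\big)$ as $t\to\infty$. This is the $\Omega(\cdot)$ bound of \citet{WW23}, with leading constant $1$ where their proof gives $1/2$.

\section{Limitations and outlook}

Our contribution is a simpler proof of known results, with somewhat sharper conclusions, and it keeps their setting of two classes and linear models. For $\sigma>0$, Proposition~\ref{prop:conj} concerns the population dynamic, as the original does. With finite batches, the fixed matrix $I_d+\eta\Sigma$ becomes a sequence of random matrices, which suggests using tools from streaming principal component analysis. Propositions~\ref{prop:hard} and~\ref{prop:log} concern noiseless data, again as the originals do. For Proposition~\ref{prop:hard} this restriction cannot simply be dropped: Appendix~\ref{app:noise} shows that, with noise and a small step size, the population dynamic with hard labels converges locally to an optimal predictor. A comparison of the two kinds of labels on noisy data should therefore look at rates and sample sizes.

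\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Let $a>0$ and $T=\tanh a$, so that $e^a\sech a=e^{2a}(1-T)=1+T$. For the four losses, in the order of the lemma, $e^{La}g(a)$ equals
\[
1,\qquad 1+T,\qquad T(1+T),\qquad a(1+T)^2 .
\]
The first two are at least $1$. The last two increase with $a$, so it suffices to check them at $a_{\min}$. We have $\tanh0.75>0.63$ and $0.63\cdot1.63>1$. Likewise, $\tanh0.5>0.46$ and $0.5\cdot1.46^2>1$.
\end{proof}

\section{The role of the noiseless assumption in Proposition~\ref{prop:hard}}\label{app:noise}

The following result marks the scope of the negative result. None of the proofs above uses it.

\begin{proposition}
Let $\sigma>0$ and $0<\eta\le1/(\sigma^2+\|\mu\|^2)$. There is a positive multiple $w_*$ of $\mu$ such that the population dynamic of GD with hard labels under square loss converges to $w_*$ from every point of some ball centered at $w_*$.
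\end{proposition}

\begin{proof}
Let $\varphi$ be the standard normal density and $p(s)=\int_{-s}^s\varphi$. For $w\ne0$, put $v=w/\|w\|$, $s=v^\top\mu/\sigma$, and $Z=v^\top\xi$. We first compute the hard-label average, as in \citet{OG20}. Since $\sign(w^\top x)x$ is even in $x$, we may take $x=\mu+\sigma\xi$. The vector $\xi-Zv$ is centered and independent of $Z$, so
\[
\E[\sign(w^\top x)\,x]=\E[\sign(s+Z)]\,\mu+\sigma\,\E[Z\sign(s+Z)]\,v=p(s)\mu+2\sigma\varphi(s)v .
\]
One population step is thus the map $F(w)=w-\eta\Sigma w+\eta\big(p(s)\mu+2\sigma\varphi(s)v\big)$, which is smooth away from $0$. With $s_*=\|\mu\|/\sigma$, it fixes $w_*=\alpha\mu/\|\mu\|$, where
\[
\alpha=\frac{p(s_*)\|\mu\|+2\sigma\varphi(s_*)}{\sigma^2+\|\mu\|^2}>\frac{2\varphi(s_*)}{\sigma}.
\]
The inequality follows from $p(s_*)>2s_*\varphi(s_*)$. At $w_*$, the function $s$ is maximal and so has zero gradient, while $v$ has Jacobian $P/\alpha$. Hence
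\[
DF(w_*)=I_d-\eta\Sigma+\frac{2\eta\sigma\varphi(s_*)}{\alpha}P .
\]
This symmetric matrix has eigenvalue $1-\eta(\sigma^2+\|\mu\|^2)$ along $\mu$ and eigenvalue $1-\eta\sigma^2\big(1-\frac{2\varphi(s_*)}{\sigma\alpha}\big)$ on $\mu^\perp$. Both lie in $[0,1)$. By continuity of $DF$, the map $F$ is a contraction on a small ball centered at its fixed point $w_*$.
\end{proof}

\end{document}
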